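# A worst-case complexity dichotomy for high-dimensional factor copulas

Claude

*Autonomous unpublished manuscript*

**Abstract:** The likelihood of a copula model with $p$ overlapping factors is a $p$-dimensional integral, and quadrature takes time exponential in $p$. We determine for which linking copulas this cost can be avoided in the worst case. Consider a finite family of analytic links that satisfy two regularity conditions and may be combined freely, with zero loadings allowed. If the links are linear on a common pair of scales and the factor is log-concave on its scale, the likelihood can be approximated in randomised polynomial time, for sparse loadings and observations away from the boundary. In every other case, even for such inputs, it is NP-hard to approximate the log-likelihood of $d$ variables to within a small constant times $d$. If the family contains two links that are not reflections of each other, the first case occurs only when all links are Gaussian. We also treat the model with $p$ Gaussian factors and one copula factor. Its likelihood is NP-hard to approximate for Clayton, Gumbel and correlated Student links. For the Frank link, it passes from randomised polynomial time to NP-hard at $|\theta|=\sqrt{2\pi e}$.

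**Keywords:** factor copulas, high-dimensional inference, computational complexity, log-concavity

**MSC 2020:** Primary 62H05, 68Q17, secondary 62H25, 62-08

## 1 Introduction

The likelihood of a Gaussian factor model is cheap to evaluate, however many factors there are and however they overlap. The factor copulas of Krupskii and Joe [13] replace each loading by a bivariate linking copula, which allows for skewness and tail dependence. Their likelihood, however, is an integral over all $p$ factors.

Existing methods manage this integral by restricting the model. Quadrature is used for one or two factors [11,13] and for nested and bi-factor structures [14]. Proxies for the latent variables are available in similar settings [8,9,15]. Verhoijsen and Krupskiy [23] obtain fast estimators with overlapping factors by taking all factors but one to be Gaussian. They ask for fast methods that allow tail dependence or several copula factors. This raises the question of which linking copulas, if any, share the computational advantage of the Gaussian one.

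Our main result answers this question for worst-case inputs, with $p$ allowed to grow. For finite families of analytic links that satisfy Condition 3.1 below, the dividing line is a linear representation with a log-concave factor. With such a representation, likelihood evaluation and posterior sampling take randomised polynomial time for sparse loadings and observations away from the boundary. Without it, even a crude approximation of the log-likelihood is NP-hard on such inputs. It follows that the Gaussian copula is characterised by its computational cost: in this class, it is the only tractable choice once two links not related by reflection are allowed. Single non-Gaussian links can be tractable, and some have tail dependence.

A second result concerns the model of [23]. There the dividing line, under regularity conditions, is log-concavity of the conditional density of the link on the normal scale. This gives an explicit threshold for the Frank copula.

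Inference in general discrete graphical models has long been known to be hard [4,5], as has estimation with concave penalties [3]. Dichotomies for constraint problems on finite domains are given in [21,22]. Our positive results are applications of log-concave integration [1,16], and the new part is the converse. Here the link is fixed and essentially arbitrary, so a reduction can choose only the pattern of loadings and the observed values. We show that long chains of links let the data impose almost exact equations on the factors. These equations either encode Boolean variables or force the links to be linear. Extracting a quadratic term from a curved constraint at a small scale is an idea used by Miltzow and Schmiermann [18]. The commutator argument that yields linearity is modelled on classical results about groups acting on the line [19].

Section 2 describes the models and the computational tasks. Section 3 states the results, Section 4 applies them to common copulas, and Section 5 discusses their scope.

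## 2 Model outline and inference

### 2.1 Model outline

We identify a linking copula $C$ with its conditional cdf $h(u|v)=\partial C(u,v)/\partial v$, and write $h^v=h(\cdot|v)$ and $c=\partial_u h$. The *reflection* of $h$ is the link $h(u|1-v)$.

Let $\mathcal F$ be a family of links. A *design* is a $d\times p$ array $(h_{jk})$ whose entries belong to $\mathcal F$ or equal the independence link $h(u|v)=u$. In the former case, variable $j$ *loads* on factor $k$. The factors $V_1,\dots,V_p$ are independent $U(0,1)$ variables. Given $V=v$, the variables $U_1,\dots,U_d$ are independent with cdfs

$$F_j(\cdot|v)=h_{jp}^{v_p}\circ\cdots\circ h_{j1}^{v_1}. \tag{2.1}$$

We call such a composition a *chain*. With $f_j=\partial_uF_j$, the likelihood of an observation $u\in(0,1)^d$ is

$$L(u)=\int_{(0,1)^p}\prod_{j=1}^d f_j(u_j|v)\,dv. \tag{2.2}$$

The second model is that of [23]. Let $\Phi$ and $\phi$ be the standard normal cdf and density. Then

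$$\Phi^{-1}(U_j)=\gamma_j(\delta_j^\top Z+\epsilon_j),\qquad \gamma_j=(1+\|\delta_j\|^2)^{-1/2}, \tag{2.3}$$

where $Z\sim N(0,I_p)$. The residuals are independent of $Z$, have $N(0,1)$ margins, and follow a one-factor copula with factor $V$ and a common link $h$. Given $V=v$, each residual has density

$$g(x|v)=c(\Phi(x),v)\,\phi(x).$$

**Definition 2.1.** The family $\mathcal F$ is *linear* if there are analytic bijections $a,b:(0,1)\to\mathbb R$ with positive derivatives such that every $h\in\mathcal F$ satisfies

$$a(u)=m_h+\alpha_h\,b(v)+\rho_h\,a(h(u|v)) \tag{2.4}$$

for some constants $m_h$, $\alpha_h\neq0$ and $\rho_h\in(0,1)$. We denote the densities of $X=a(U)$ and $Y=b(V)$ by $f_X$ and $f_Y$.

Since $h(U|V)$ is uniform and independent of $V$, (2.4) says that $X=m_h+\alpha_hY+\rho_hX'$, where $X'$ is a copy of $X$ independent of $Y$. Gaussian links form a linear family with $a=b=\Phi^{-1}$. The next example is linear and tail dependent.

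**Example 2.2.** Let $Y_0,Y_1,\dots$ be independent with the log-concave density $\exp(-y-e^{-y})$. Let $0<\rho<1$ and $X=\sum_{i\ge0}\rho^iY_i$. The copula of $(X,Y_0)$ is linear. Two variables that load on one common factor only have scores $Y+\rho X'$ and $Y+\rho X''$. Now $e^y\Pr(Y>y)$ is at most one and tends to one as $y\to\infty$, and $\mathbb E e^{\rho X}=\prod_{i\geq1}\Gamma(1-\rho^i)<\infty$. By dominated convergence, their upper tail dependence coefficient is
$$\mathbb E e^{\rho\min(X',X'')}/\mathbb E e^{\rho X}>0.$$
The same mechanism underlies the exponential factor model of [12].

### 2.2 Inference

The links are fixed. The input consists of the design (or the vectors $\delta_j$), the observation $u$, and an accuracy $\varepsilon$. We consider two tasks:

- *Likelihood evaluation:* return, with probability at least $3/4$, a number within a factor $1\pm\varepsilon$ of $L(u)$.
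- *Posterior sampling:* draw from a law within total variation distance $\varepsilon$ of the law of the factors given $U=u$.

In the positive results, an arithmetic operation or an evaluation of one of the fixed functions defining the links counts as one step. The negative results use ordinary polynomial-time reductions.

**Definition 2.3.** A model is *hard* if there are $r\in\mathbb N$, $\xi>0$ and a finite set $\mathcal U$ of rationals such that the following hold on inputs with $u\in\mathcal U^d$ and at most $r$ factors per variable:

(i) it is NP-hard to approximate $\log L(u)$ to within $\xi d$;

(ii) unless NP = RP, no polynomial-time algorithm samples the posterior with $\varepsilon=1/2$.

For model (2.3), the entries of the $\delta_j$ are also restricted to a fixed finite set of integers.

## 3 Theoretical results

The proofs are given in Appendix B. We use the following condition, which is checked for common copulas in Appendix A.

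**Condition 3.1.**

(i) Each $h\in\mathcal F$ is real analytic on $(0,1)^2$ with $c>0$, and each $h^v$ maps $(0,1)$ onto itself.

(ii) For each $h\in\mathcal F$, no function $h(u|\cdot)$ is constant, and $\partial_vh(1/2|v)\ne0$ for all $v$.

(iii) For every chain of links from $\mathcal F$, $\partial_uf(u|v)$ is bounded uniformly in $v$ when $u$ ranges over a compact subset of $(0,1)$.

The first theorem classifies all such families.

**Theorem 3.2.** (Dichotomy for overlapping factors) *Let $\mathcal F$ be a finite non-empty family that satisfies Condition 3.1.*

*(a) Suppose that $\mathcal F$ is linear and $f_Y$ is log-concave. Then both tasks can be solved in time polynomial in $d$, $p$ and $1/\varepsilon$, provided that the $u_j$ lie in a fixed compact subset of $(0,1)$ and each variable loads on a bounded number of factors. The last restriction is not needed if $|\log f_X|$ grows at most polynomially.*

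*(b) In every other case, model (2.1) is hard.*

Case (a) leaves very little room once the strength of the links can vary.

**Corollary 3.3.** (Characterisation of the Gaussian copula) *Let $\mathcal F$ be as in Theorem 3.2, and suppose that it contains two distinct links that are not reflections of each other. Then model (2.1) is hard unless all links in $\mathcal F$ are Gaussian.*

For model (2.3), the hardness result needs control of $g$ for extreme values of the factor.

**Condition 3.4.**

(i) The density $c(u,v)$ is bounded when $v$ ranges over a compact subset of $(0,1)$.

(ii) For some $A\ge0$, the function $g(x|v)g(0|v)^A$ is bounded on $\mathbb R\times(0,1)$.

**Theorem 3.5.** (Gaussian factors and one copula factor) *Consider model (2.3).*

*(a) Suppose that $\log c$ is Lipschitz on the unit square and $g(\cdot|v)$ is log-concave for every $v$. Then both tasks can be solved in time polynomial in $d$, $p$, $1/\varepsilon$ and $\log\max_j\{2+|\Phi^{-1}(u_j)|+\|\delta_j\|\}$.*

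*(b) Suppose that the link satisfies Conditions 3.1 and 3.4, and $g(\cdot|v)$ fails to be log-concave for some $v$. Then the model is hard.*

## 4 Application to common linking copulas

We consider the Frank ($\theta\neq0$), Clayton ($\theta>0$), Gumbel ($\theta>1$) and Student $t_\nu$ (non-zero correlation) copulas, together with their survival copulas.

**Corollary 4.1.**

*(a) Model (2.1) is hard for every family that contains one of these links.*

*(b) Model (2.3) is hard for each of these Clayton, Gumbel and Student links.*

*(c) With the Frank link, model (2.3) satisfies Theorem 3.5(a) if $|\theta|\le\sqrt{2\pi e}\approx4.13$, and it is hard if $|\theta|>\sqrt{2\pi e}$.*

The threshold in (c) lies in the range met in practice. Of the seven Frank parameters fitted to S&P500 returns in [23, Table 4], five lie between 2.86 and 3.75, and the other two are 4.32 and 4.98. Those fits use at most three Gaussian factors. The threshold governs the worst-case cost as more are added.

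## 5 Discussion

Within the class covered by Condition 3.1, the use of Gaussian links for overlapping factors is forced, if one wants freely varying loadings and a likelihood algorithm that works on all inputs. Our reductions have linear size. Combined with the quasi-linear PCP theorem [6], they show that under the exponential time hypothesis [10], no deterministic algorithm attains the accuracy in Definition 2.3(i) in time $\exp(p^{\beta})\,\mathrm{poly}(d)$ with $\beta<1$.

These are worst-case statements. The hard observations are constructed, not sampled from the model, so the results do not contradict the consistency of proxy methods. They also concern links that may be combined freely. They do not apply to fixed nested structures, or to linear factor copulas [20] in which the links of one variable are adjusted to each other. Whether a similar dichotomy holds for observations drawn from the model remains open.

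## Appendix

## A Validity of Conditions 3.1 and 3.4

For Gaussian links with non-zero correlation and for Example 2.2, $f_X$ and $f_Y$ are positive and extend to bounded analytic functions on a strip. Hence $f_X$ and $f_X'$ are bounded, and Condition 3.1 follows from (2.4).

The conditions are unchanged on passing to survival copulas, so four families remain. The Frank density is smooth and positive on the closed square. The other links are

- Clayton: $h=\{1+v^\theta(u^{-\theta}-1)\}^{-1-1/\theta}$.
- Gumbel: $h=e^{-\ell}$, where $\ell=s-y+(\theta-1)\log(s/y)$, $x=-\log u$, $y=-\log v$ and $s=(x^\theta+y^\theta)^{1/\theta}$.
- Student: $h=T_{\nu+1}(z)$, where $z=(x-\rho y)/\sigma$, $x=T_\nu^{-1}(u)$, $y=T_\nu^{-1}(v)$ and $\sigma^2=(1-\rho^2)(\nu+y^2)/(\nu+1)$.

Here $T_\nu$ is the Student cdf. Conditions 3.1(i) and (ii) follow by differentiation. For (iii), we use

$$c\le C\,\frac{h(1-h)}{u(1-u)},\qquad u(1-u)\,|\partial_u\log c|\le C. \tag{A.1}$$

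These bounds are immediate for the Frank link. For the Clayton link, they follow from
$$c=\frac{(1+\theta)h(1-h^{\theta/(1+\theta)})}{u(1-u^\theta)},\qquad |\partial_u\log c|\le \frac{2+3\theta}{u}.$$

For the Gumbel link, $c=h\ell_x/u$ and $x\ell_x=(s+\theta-1)\{1-(y/s)^\theta\}\le\theta\ell$. Moreover, $\ell_x\le1+(\theta-1)/x$ and $|\partial_x\log c|\le C(1+1/x)$. Since $1-h\asymp\min(\ell,1)$ and $1-u\asymp\min(x,1)$, (A.1) follows.

For the Student link, use $T_\nu(1-T_\nu)/T_\nu'\asymp1+|x|$ and $1+|x|\le C\sigma(1+|z|)$. The second inequality also gives $|\partial_x\log c|\le C/(1+|x|)$.

By (A.1), the first two derivatives of $\operatorname{logit}h$ with respect to $\operatorname{logit}u$ are bounded uniformly in $v$. This property is preserved under composition and implies Condition 3.1(iii).

These copulas are exchangeable, so (A.1) gives $c\le C/\max\{u(1-u),v(1-v)\}$. This proves Condition 3.4(i) and shows that $g(x|v)\le C(1+|\Phi^{-1}(v)|)$. Near each endpoint of the range of $v$, either $c$ is bounded (Frank, and Clayton at $v=1$), or $c(1/2,v)$ decays at least like a power of $1/|\Phi^{-1}(v)|$. The slowest case is the Gumbel link at $v=0$, where $c(1/2,v)\asymp(-\log v)^{1-\theta}$. Condition 3.4(ii) follows.

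## B Proofs

Condition 3.1 is assumed in Lemmas B.1–B.8. The order of the factors matters in (2.1), and new factors may be inserted anywhere in this order.

Consider finitely many variables observed at rational values. Their likelihood given some of the factors, with the others integrated out, is positive, continuous and bounded. Indeed, Condition 3.1(iii) implies that $f(u|v)$ is bounded in $v$. A *potential* is a function
$$\Psi=w_0+\sum_i w_i\log L_i,\qquad w_i\ge0\ \ (i\geq1),$$
where the $L_i$ are finitely many such likelihoods. Potentials are continuous and bounded above.

An *$\eta$-gadget* in the factors $v$ is a potential $\Psi(v,v')$, possibly involving auxiliary factors $v'$, such that $\Psi\le\eta$ everywhere. It *accepts* $v$ if $\Psi(v,v')\ge-\eta$ for some $v'$. It *rejects* $v$ if $\Psi(v,v')\le-1$ for all $v'$. We use two rules.

- Take gadgets with separate auxiliary factors whose errors sum to $\eta\le1/2$. Twice their sum is a $2\eta$-gadget. It accepts what all of them accept and rejects what any of them rejects.
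- Multiplying an $(\eta/A)$-gadget by $A\geq 1$ raises the penalty for rejection from $1$ to $A$.

A *clause gadget* is a gadget in three factors with the following property. There are an interval $S$ with rational endpoints and points $v^-\notin S$, $v^+\in S$, such that the gadget accepts the three permutations of $(v^-,v^-,v^+)$ and rejects every triple that does not have exactly one entry in $S$.

**Lemma B.1.** *If clause gadgets exist for every $\eta>0$, the model is hard.*

*Proof.* Given $N$ three-element sets, ask for a subset of their union that meets each of them exactly once. There is $\zeta>0$ for which it is NP-hard to distinguish solvable instances from those in which every subset fails on at least $\zeta N$ triples. This is the PCP theorem [2] combined with the clause-by-clause reduction from 3-SAT in [21].

Take a clause gadget $\Psi$ with $\eta=\zeta/4$. For an integer $M$, the product $L^{(M)}=\prod_iL_i^{\lceil Mw_i\rceil}$ is again a likelihood, obtained by using fresh copies of the variables and of the integrated factors. Choose cubes of a common size, centred at the three accepted configurations, on which $\Psi\ge-2\eta$. The difference $\log L^{(M)}-M(\Psi-w_0)$ is at most $C$ everywhere and at least $-C$ on these cubes, where $C$ does not depend on $M$.

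Create one factor for each element, and attach a copy of $L^{(M)}$ to each triple. A factor configuration selects the elements whose factors lie in $S$. If the instance is solvable, integration over a product of small intervals gives
$$L(u)\ge\exp\{N(-Mw_0-2\eta M-C')\},$$
where $C'$ does not depend on $M$. In any instance, the configurations that fail on at least $\zeta N$ triples contribute at most
$$\exp\{N(-Mw_0+\eta M-\zeta M+C)\}.$$

Fix $M$ so large that the second bound is at most $e^{-N}$ times the first. Since $d$ and $p$ are $O(N)$, this proves Definition 2.3(i). On a large solvable instance, a sampler would return a subset failing on fewer than $\zeta N$ triples with probability at least $1/2-e^{-N}$. No such subset exists on the other instances, which proves (ii). ∎

The next lemma provides the basic gadgets. The *affinity* of two densities is $\int\sqrt{f_1f_2}$.

**Lemma B.2.** *Let $f(u|v)$ be the density of a chain.*

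*(a) Let $f^*$ be a positive continuous probability density on a compact interval $W\subset(0,1)$. For every compact set $K$ of factor values and every $\varepsilon>0$, there is a potential with*
$$\Psi(v)\le2\log\Big(\int_W\sqrt{f(u|v)f^*(u)}\,du+\varepsilon\Big)\quad\text{for all }v, \tag{B.1}$$
$$\Psi(v)\ge\int_Wf^*(u)\log\frac{f(u|v)}{f^*(u)}\,du-\varepsilon\quad\text{for }v\in K. \tag{B.2}$$

*(b) Suppose that the affinity of $f(\cdot|v)$ and $f(\cdot|v^\circ)$ is at most $1-\kappa<1$ for $v\in E$. For every $\eta>0$, there is an $\eta$-gadget that depends on $v$ only through $f(\cdot|v)$, rejects $E$, and accepts a neighbourhood of $v^\circ$.*

*Proof.* (a) Divide $W$ into short cells. Let $w_i$ be the $f^*$-mass of cell $i$, and let $u_i$ be a rational point in it. Put $\Psi(v)=\sum_iw_i\log\{f(u_i|v)/f^*(u_i)\}$. Then (B.2) holds for a fine partition. By Jensen's inequality,
$$\Psi(v)\le2\log\sum_iw_i\{f(u_i|v)/f^*(u_i)\}^{1/2}.$$
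The functions $f(\cdot|v)$ are bounded and equicontinuous on $W$. The last sum therefore converges to the integral in (B.1), uniformly in $v$.

(b) Let $f^*$ be the normalised restriction of $f(\cdot|v^\circ)$ to an interval of mass $1-\varepsilon$. Then $\Psi\le O(\varepsilon)$ everywhere and $\Psi(v^\circ)\ge-O(\varepsilon)$. For small $\varepsilon$, we also have $\Psi\le-\kappa$ on $E$. Take $\Psi/\kappa$. ∎

As $h(1/2|\cdot)$ is strictly monotone, part (b) applies to a single link with $E=\{v:|v-v^\circ|\ge\Delta\}$, for any $\Delta>0$. We call this *pinning* a factor at $v^\circ$.

**Lemma B.3.** *Fix $h\in\mathcal F$, and let $\mathcal G$ be the set of finite compositions of the maps $h^v$.*

*(a) For every non-degenerate interval $J$ and $\varepsilon>0$, some $G\in\mathcal G$ has $|G(J)|>1-\varepsilon$.*

*(b) For all $z,z'\in(0,1)$, some $G\in\mathcal G$ has $G(z)=z'$.*

*(c) For every $z\in(0,1)$, some $G\in\mathcal G$ has $G(z)=z$ and $G'(z)>1$.*

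*Proof.* Part (a) is a form of the contraction of random monotone maps; compare [7]. Since $\int h(u|v)\,dv=u$, the sequence $M_n(u)=h^{V_n}\circ\cdots\circ h^{V_1}(u)$ is a bounded martingale. The function $u\mapsto\operatorname{Var}h(u|V)$ is continuous and positive on $(0,1)$, so the limit $M_\infty(u)$ lies in $\{0,1\}$. For $u<u'$, the event $M_\infty(u')-M_\infty(u)=1$ therefore has probability $u'-u>0$. This proves (a).

The function $h(z|\cdot)$ is non-constant with mean $z$, so it takes values on both sides of $z$. Hence there are a compact neighbourhood $I$ of $z$ and $c_0>0$ such that any point of $I$ is sent to any point of $I$ by some $h^v$, with derivative at least $c_0$. Connectedness of $(0,1)$ gives (b).

For (c), take a short interval $J\subset I$ and $G$ with $G(J)\supset I$. By the mean value theorem, some $x\in J$ has $G(x)\in I$ and $G'(x)\ge|I|/|J|$. The composition $z\mapsto x\mapsto G(x)\mapsto z$ has derivative at least $c_0^2|I|/|J|$, which exceeds one if $J$ is short enough. ∎

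Let $H^v$ be a chain in which some factors are *frozen* at given values, the others being $v$. Fix $z\in(0,1)$ and put $Q(v)=(H^v)^{-1}(z)$. We call $Q(v)=t$ a *chain equation*. The next lemma imposes it with arbitrarily high precision.

**Lemma B.4.** *Fix $Q$, a point $v^\circ$ and small $\eta,\Delta>0$. There are $T,\Delta'>0$ such that, whenever $0<\tau<\Delta'$ and $|t-Q(v^\circ)|<\Delta'$, some $\eta$-gadget*

- *accepts $v$ if $\|v-v^\circ\|\le\Delta'$ and $|Q(v)-t|\le\tau$;*
- *rejects $v$ unless $\|v-v^\circ\|\le\Delta$ and $|Q(v)-t|\le T\tau$.*

*Proof.**Construction.* Take $G_0\in\mathcal G$ with $G_0(z)=z$ and $\lambda=G_0'(z)>1$. By Koenigs' linearisation theorem [17], there is an analytic $k$ on $[-2,2]$ with $k(0)=z$, $k'>0$ and $G_0(k(s/\lambda))=k(s)$. Let $\varepsilon$ be small relative to $\eta$. By Lemma B.3(a), choose $G_1\in\mathcal G$ so that $P=G_1\circ k$ satisfies $P(1)-P(-1)>1-\varepsilon$.

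Consider the chain $F^v=G_1\circ G_0^n\circ H^v$, whose additional factors are frozen. Then
$$F^v(u)=P\big(\lambda^nk^{-1}(H^v(u))\big) \tag{B.3}$$
whenever the argument of $P$ lies in $[-2,2]$. Let $\beta>0$ be the derivative of $k^{-1}\circ H^{v^\circ}$ at $Q(v^\circ)$. Apply Lemma B.2(a) with
$$W=\{u:\beta\lambda^n|u-t|\le1\},\qquad f^*(u)\propto P'(\beta\lambda^n(u-t)).$$
Here $n$ is the largest integer with $\lambda^n\tau\le\sigma$, for a small constant $\sigma$. By (B.1), $\Psi\le2\varepsilon$ for all values of all factors.

*Acceptance.* Suppose that $\|v-v^\circ\|\le\Delta'$ and $|Q(v)-t|\le\tau$. For $u=t+s/(\beta\lambda^n)\in W$, the argument of $P$ in (B.3) equals
$$(\tilde\beta/\beta)s+\tilde\beta\lambda^n(t-Q(v)),$$
where $\tilde\beta$ is a value of the derivative of $k^{-1}\circ H^v$ between $u$ and $Q(v)$. These values tend to $\beta$ uniformly as $\Delta'\to0$. Choose $\sigma$, and then $\Delta'$, small. Since $P'$ is positive and continuous, we obtain $f(u|v)/f^*(u)\ge1-2\varepsilon$ on $W$. By (B.2), $\Psi\ge-O(\varepsilon)$.

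*Rejection.* Suppose that $\|v-v^\circ\|\le\Delta$. By (B.3), $F^v$ gives mass above $1-\varepsilon$ to an interval within $C\lambda^{-n}$ of $Q(v)$. This interval misses $W$ if $|Q(v)-t|>T\tau$, where $T=(C+1/\beta)\lambda/\sigma$. Then $W$ has mass below $\varepsilon$. By uniform continuity, its mass stays below $2\varepsilon$ when the frozen factors are close enough to their values. Now (B.1) and the Cauchy–Schwarz inequality give $\Psi\le-1$.

Finally, pin the free factors so that $\|v-v^\circ\|>\Delta$ is rejected, and reduce $\Delta'$ so that this gadget accepts $\|v-v^\circ\|\le\Delta'$. For each $\tau$, pin the frozen factors closely enough, with total error at most $\varepsilon$. Combining the gadgets completes the proof. ∎

**Lemma B.5.** *Let $\rho>0$, and consider the equations*
$$x_1+\rho x_2+\dots+\rho^{r-1}x_r=t,\qquad r\le3,\quad t\in\mathbb R, \tag{B.4}$$
*where $x_1,\dots,x_r$ belong to factors in increasing order. Any integer linear combination of given variables, plus a real constant, can be computed by finitely many such equations, each of which determines one new variable.*

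*Proof.* The case $r=1$ gives constants. The case $r=2$ places $-x/\rho$ at any later position, or $-\rho x$ at any earlier one. Two such steps copy $x$ to any position. Placing $x$ and $-x'/\rho$ in the first two positions of an equation with $r=3$ produces $(x'-x)/\rho^2$, and hence $x'-x$. Differences and constants generate all the required forms. ∎

The equations (B.4) are available to first order near every $v^\circ\in(0,1)$. By Lemma B.3(b), choose $G\in\mathcal G$ such that $G\circ h^{v^\circ}$ fixes $1/2$. For $z=1/2$, the chain formed from $r$ maps $G\circ h^{v_i}$ has
$$Q(v)=\tfrac12+\beta\sum_{i=1}^r\rho^{i-1}(v_i-v^\circ)+O\big(\max_i|v_i-v^\circ|^2\big). \tag{B.5}$$
Here $\rho>0$, and $\beta\neq0$ by Condition 3.1(ii).

Consider a chain equation with two free factors, near a solution at which both partial derivatives are non-zero. It defines each factor as a local function of the other. We call both functions *elementary maps*. By (B.5), every $v$ is fixed by an elementary map $\psi_v$ with $\psi_v'(v)<0$.

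**Lemma B.6.** *Let $\omega$ be a composition of elementary maps, among which some map and its inverse both occur. If $\omega(v^\circ)=v^\circ$, $\omega'(v^\circ)=1$ and $\omega''(v^\circ)\neq0$, then clause gadgets exist for every $\eta$.*

*Proof.* Write $\omega(v)=v$ as a cycle of chain equations, with one auxiliary factor for each intermediate value. Each equation prescribes the order of its two factors. A map and its inverse give opposite directions around the cycle, so all these prescriptions can be met.

Shift the right-hand side of the last equation by a suitable constant times $\varepsilon^2$. With $s=v-v^\circ$, the perturbed composition satisfies
$$\omega_\varepsilon(v)-v=\tfrac12\omega''(v^\circ)(s^2-\varepsilon^2)+O(|s|^3+\varepsilon^2|s|+\varepsilon^4). \tag{B.6}$$
Impose the equations by Lemma B.4, with a fixed small $\Delta$ and $\tau=\varepsilon^{5/2}$. For small $\varepsilon$, the points $s=\pm\varepsilon$ are accepted, because they satisfy the cycle up to an error $O(\varepsilon^3)$. If no equation is rejected, then $|s|\le\Delta$ and (B.6) is $O(\varepsilon^{5/2})$. This gives first $s=O(\varepsilon)$ and then $|s|/\varepsilon=1+O(\varepsilon^{1/2})$.

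Do this for three factors, with scaled values $x,x',x''$ of the form $(v-v^\circ)/\varepsilon$. By Lemma B.5, compute $x+x'+x''+1$, and set it to zero with one further equation. Impose all these equations through (B.5) and Lemma B.4, now with $\tau=\varepsilon^{3/2}$.

The permutations of $(-1,-1,1)$ are accepted, since the remainders in (B.5) are $O(\varepsilon^2)$. Conversely, suppose that nothing is rejected. The partial derivatives in (B.5) are bounded away from zero near $v^\circ$, so each new factor is in turn within $O(\varepsilon)$ of $v^\circ$. The scaled linear equations thus hold up to $O(\varepsilon^{1/2})$. Hence exactly one of $x,x',x''$ is close to $1$, and the others are close to $-1$.

The number of equations does not depend on $\varepsilon$. We may therefore fix the errors of their gadgets first and take $\varepsilon$ small afterwards. ∎

**Lemma B.7.** *If no composition as in Lemma B.6 exists, then $\mathcal F$ is linear.*

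*Proof.*

*Step 1: a scale for the factors.* Given a number $\Gamma(v)$, use the local coordinate $s+\Gamma(v)s^2/2$ for the point $v+s$. A map $\psi$ from $v$ to $w$ has no quadratic term in these coordinates exactly when
$$\psi''(v)/\psi'(v)+\Gamma(w)\psi'(v)=\Gamma(v). \tag{B.7}$$
Define $\Gamma(v)$ by requiring (B.7) for $\psi_v$. This determines it uniquely, because $\psi_v'(v)<0$.

Let $\psi$ be any elementary map from $v$ to $w$. Up to third-order terms, write
$$\psi_v(x)=\alpha x,\qquad \psi_w(x)=\beta x,\qquad \psi(x)=a_1x+a_2x^2,$$
where $\alpha,\beta<0$. With $\chi=\psi^{-1}\circ\psi_w\circ\psi$, direct expansion gives
$$\psi_v^{-1}\circ\chi^{-1}\circ\psi_v\circ\chi(x)=x+(a_2/a_1)(1-\alpha)(1-\beta)x^2+O(x^3).$$
By assumption, $a_2=0$. Thus every elementary map satisfies (B.7).

Varying the right-hand side of a chain equation moves $w=\psi(v)$ analytically, with non-zero derivative. So (B.7) shows that $\Gamma$ is analytic. Choose $b$ with $b'>0$ and $b''/b'=\Gamma$. By (B.7), every elementary map is affine in the coordinate $y=b(v)$, which we use from now on.

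*Step 2: chain equations define planes.* Consider a chain of three links $h_1,h_2,h_3$ near a point where its partial derivatives in $y_1,y_2,y_3$ are non-zero. Such points are dense. Write the chain equation as $y_3=R(y_1,y_2)$. Freezing $y_1$ or $y_2$ shows that $R$ is affine in each argument. Freezing $y_3$ shows that its level curves are lines, so the coefficient of $y_1y_2$ vanishes. The equation therefore defines a plane.

For a chain of two links $h,\tilde h$ with input $u$, let $D_{h,\tilde h}(u,y_1,y_2)$ be the ratio of its partial derivatives in $y_1$ and $y_2$. Since $D_{h_1,h_2}$ is constant on each of the planes above, it depends on $u$ only. This holds for every pair of links. Next, $D_{h_2,h_3}$ is also constant on each plane, while its input varies with $y_1$. So $D_{h,\tilde h}$ is a non-zero constant for every pair. By analyticity, the resulting identity between partial derivatives holds everywhere.

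*Step 3: a scale for the variables.* Put $A_h(u,y)=\partial_yh/\partial_uh$. Let $B_h(x,y)$ be the value of $\partial_yh$ at the point $u$ where $h=x$. Step 2 says that
$$B_h(x,y_1)=D_{h,\tilde h}\,A_{\tilde h}(x,y_2)\quad\text{for all }x,y_1,y_2.$$
Hence all $A_h$ and $B_h$ are non-zero multiples of a single analytic function $e$ of the first argument. By Condition 3.1(ii), $e$ has no zeros. Choose $a$ with $a'=1/|e|$. Then $\partial_y\,a(h)$ is a non-zero constant, and $\partial_u\,a(h)$ is a positive constant times $a'(u)$. This is (2.4) with $\rho_h>0$.

A composition of $n$ maps $h^v$ has derivative $\rho_h^{-n}$ at a fixed point, so Lemma B.3(c) gives $\rho_h<1$. The range of $a$ is mapped onto itself by $x\mapsto m_h+\alpha_hy+\rho_hx$ for several values of $y$, so it is $\mathbb R$. Iterating (2.4) shows that $X$ is the limit in law of
$$\sum_{i<n}\rho_h^i(m_h+\alpha_hY_i), \tag{B.8}$$
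where the $Y_i$ are independent copies of $Y$. Thus $Y$ is unbounded on both sides, and $b$ also maps onto $\mathbb R$. ∎

The last lemma treats linear models that are not log-concave.

**Lemma B.8.** *Suppose that, on a scale on which the factors range over $\mathbb R$:*

*(i) for all $\eta,\Delta>0$, every linear equation with integer coefficients and a real constant has an $\eta$-gadget that accepts its solutions and rejects errors above $\Delta$;*

*(ii) some potential $\Psi_0$ in one factor is not concave and tends to $-\infty$ at $\pm\infty$.*

*Then clause gadgets exist for every $\eta$.*

*Proof.* Since $\Psi_0$ is not midpoint concave, there is $m$ such that the even function $E(x)=\Psi_0(m+x)+\Psi_0(m-x)$ is not maximal at zero. Let $\alpha\le\beta$ be its smallest and largest positive maximisers, and put $\Delta=\alpha/10$. Choose $A$ such that $A\{E(x)-\max E\}\le-2$ unless $\alpha-\Delta\le|x|\le\beta+\Delta$.

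Take two auxiliary factors $y_\pm$ and the potential
$$A\{\Psi_0(y_+)+\Psi_0(y_-)-\max E\}.$$
Its exponential is bounded and uniformly continuous. Add gadgets for $y_\pm=m\pm x$, with a sufficiently small tolerance and a sufficiently large penalty. The result is a gadget with arbitrarily small error. It accepts a neighbourhood of the maximisers of $E$, and it rejects $x$ unless $\alpha-\Delta\le|x|\le\beta+\Delta$.

Choose a rational $s\ge\beta/\alpha$ so close to $\beta/\alpha$ that $\pm s\alpha$ are accepted. Apply the gadget to $x$ and to an auxiliary factor constrained to equal $sx$ within $\Delta$. The combination accepts $\pm\alpha$ and rejects every $x$ farther than $2\Delta$ from both. Doing this for three factors and imposing $x+x'+x''=-\alpha$ within $\Delta$ gives a clause gadget. ∎

**Proof of Theorem 3.2.** (a) We use the polynomial-time algorithms for log-concave integration and sampling [16] in the following form. Let $W$ be a convex function on $\mathbb R^p$, given by an evaluation oracle. Suppose that, for a known $\Lambda\ge2$, we have $W(y)\ge\|y\|/\Lambda-\Lambda$ everywhere and $W\le\Lambda$ on the unit ball. Then $e^{-W}$ can be integrated and sampled to accuracy $\varepsilon$ in randomised time polynomial in $p$, $1/\varepsilon$ and $\log\Lambda$. The two bounds supply the inner and outer radii that these algorithms require.

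By (B.8), $f_X$ is log-concave. By (2.4), $\ell_j(y)=a(F_j(u_j|v))$ is affine in the scores $y_k=b(v_k)$. Up to an explicit factor, $L(u)=\int e^{-W}$, where
$$W(y)=-\sum_k\log f_Y(y_k)-\sum_j\log f_X(\ell_j(y)).$$
This function is convex. Log-concave densities are bounded and have exponential tails, which gives the lower bound on $W$. On the unit ball, the $\ell_j$ are bounded for sparse designs and are at most $e^{O(p)}$ in absolute value in general. Under either hypothesis in (a), we may thus take $\log\Lambda=O(p+\log d)$.

(b) If $\mathcal F$ is not linear, apply Lemmas B.7, B.6 and B.1. Suppose now that it is linear and $f_Y$ is not log-concave. We use a single link and absorb $m_h$ and $\alpha_h$ into $b$.

On the scale $a$, a chain of $r$ such links is a location family with location $\sum_i\rho^{i-1}y_i$. Translates that are at least $\Delta$ apart have affinity bounded away from one. Lemma B.2(b) therefore gives gadgets for (B.4) with any error and tolerance, and Lemma B.5 gives hypothesis (i) of Lemma B.8.

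For hypothesis (ii), take such a gadget for $y+\rho y'=0$, with tolerance $\Delta$ and error $1/4$. Replicate it as in Lemma B.1. Up to a constant factor, we obtain a likelihood $k_M(y+\rho y')$ with
$$\sup_{|s|\ge\Delta}k_M(s)\le Ce^{-M},\qquad \int_{|s|<\Delta}k_M(s)\,ds\ge C^{-1}e^{-M/2}.$$
Integrating out $y'$ gives the potential
$$\Psi_0(y)=\log\int k_M(y+\rho y')f_Y(y')\,dy'.$$
Take $\Delta$ small and then $M$ large. At any three prescribed points, $\Psi_0(y)$ is then arbitrarily close to $\log f_Y(-y/\rho)$ plus a common constant. So $\Psi_0$ can be made non-concave.

By Condition 3.1(iii), $f_X$ is uniformly continuous and hence vanishes at infinity. So does $k_M$, and dominated convergence gives $\Psi_0(y)\to-\infty$ as $|y|\to\infty$. Lemmas B.8 and B.1 complete the proof. ∎

**Proof of Corollary 3.3.** By Theorem 3.2, we may assume that $\mathcal F$ is linear and $f_Y$ is log-concave. Both $X$ and $Y$ are then determined by their cumulants, and (2.4) gives
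$$(1-\rho_h^n)\kappa_n(X)=\alpha_h^n\kappa_n(Y),\qquad n\ge2.$$
If $X$ is Gaussian, so is $Y$, and all links are Gaussian.

Otherwise, $\kappa_n(X)\neq0$ for some $n\ge3$. Comparing this order with order two shows that $(1-\rho_h^n)/(1-\rho_h^2)^{n/2}$ does not depend on $h$. This expression is strictly increasing on $(0,1)$. So all links have the same $\rho_h$ and the same $|\alpha_h|$, and the law of $m_h+\alpha_hY$ does not depend on $h$. The monotone functions $m_h+\alpha_hb(v)$ therefore coincide up to the substitution $v\mapsto1-v$. Any two links are then equal or reflections of each other, contrary to the assumption. ∎

**Proof of Theorem 3.5.** Put $x_j=\Phi^{-1}(u_j)$. The likelihood is
$$L(u)=\int_0^1\mathbb E\prod_j\frac{g(x_j/\gamma_j-\delta_j^\top Z\,|\,v)}{\gamma_j\phi(x_j)}\,dv .$$

(a) The logarithm of the product is $O(d)$-Lipschitz in $v$. We may therefore replace $v$ by a grid of $O(d/\varepsilon)$ points, at relative error $O(\varepsilon)$. At each grid point, the integrand in $z$ is log-concave and lies within a factor $e^{O(d)}$ of an explicit Gaussian function. The algorithms quoted above apply, with their success probability raised by repetition. Summing over the grid gives the likelihood. To sample, choose a grid cell with the computed weights, draw $v$ uniformly from it, and draw $z$ from the law at the grid point.

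(b) Let $g(\cdot|v^\circ)$ be non-log-concave, and suppose first that $V$ is known to equal $v^\circ$. By Condition 3.4(i), $g(\cdot|v^\circ)$ vanishes at infinity and is uniformly continuous. This gives the boundedness and equicontinuity used in Lemma B.2. Since $\delta_j$ may be any integer vector, hypothesis (i) of Lemma B.8 holds. Hypothesis (ii) holds with $\Psi_0(z)=\log g(-z|v^\circ)$.

We thus obtain, for every $\eta$, a clause gadget $\Psi(z,v^\circ)$, where
$$\Psi(z,v)=w_0+\sum_iw_i\Big\{\log g(t_i-\delta_i^\top z|v)+A\log\frac{g(0|v)}{g(0|v^\circ)}\Big\}.$$
The second term in the braces comes from variables with $\delta_j=0$ and $u_j=1/2$. By Condition 3.4(ii), $\Psi$ is bounded above. By Condition 3.4(i), $e^{\Psi(z,v)}\to e^{\Psi(z,v^\circ)}$ uniformly in $z$ as $v\to v^\circ$.

Pin $V$ closely at $v^\circ$ with a large penalty, again using variables with $\delta_j=0$. After rescaling, this gives a clause gadget with error $O(\eta)$ in model (2.3). The proof of Lemma B.1 applies with two small changes. First, we take $A$ to be an integer and group each variable with its $A$ companions, so that every likelihood $L_i$ is bounded. Second, all triples share the factor $V$. This is harmless, because $V=v^\circ$ in all the accepted configurations. ∎

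**Proof of Corollary 4.1.** The conditions of both theorems were verified in Appendix A, whose notation we use. Survival copulas follow by symmetry.

(a) A family is hard if a subfamily is, so it suffices to show that none of these links is linear. By (2.4), the limits of $h(1/2|v)$ at the two endpoints would be $0$ and $1$. This fails for the Frank, Clayton and Student links.

Also by (2.4), $\partial_vh/\partial_uh$ would be a function of $u$ times a function of $v$. For the Gumbel link, this ratio is $(u/v)\ell_y/\ell_x$, and
$$-\frac{\ell_y}{\ell_x}\to1+\frac{\theta-1}{y}\quad(x\to\infty),\qquad -\frac{\ell_y}{x\ell_x}\to\frac{(\theta-1)(y+\theta)}{\theta y(y+\theta-1)}\quad(x\to0).$$
These two functions of $y$ are not proportional.

(b) The ratio $c(u,v)/c(1/2,v)$ has a positive limit as $v\to0$ for the Clayton and Student links, and as $v\to1$ for the Gumbel link. Near one endpoint, this limit is of order $u^{-1-\theta}$, $u^{-1-1/\nu}$ and $(1-u)^{-\theta}$, respectively. The corresponding limit of $\log\{g(x|v)/g(0|v)\}$ therefore tends to $+\infty$ quadratically in one direction. It is not concave, so it is not a pointwise limit of concave functions. Theorem 3.5(b) applies.

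(c) For the Frank link, $\log c$ is smooth on the closed square. Put
$$s=\frac{2e^{-\theta u}(1-e^{-\theta v})}{e^{-\theta v}-e^{-\theta}+e^{-\theta u}(1-e^{-\theta v})}-1 .$$
For each $u$, $s$ ranges over $(-1,1)$ as $v$ ranges over $(0,1)$. Differentiation gives $\partial_u\log c=\theta s$ and $\partial_u^2\log c=-\theta^2(1-s^2)/2$. Hence
$$\partial_x^2\log g(x|v)=-1-\theta s\,x\phi(x)-\tfrac12\theta^2\phi(x)^2(1-s^2).$$
The supremum over $x$ and $s$ is $-1+|\theta|\max_x|x|\phi(x)=-1+|\theta|/\sqrt{2\pi e}$. The result follows from Theorem 3.5. ∎

## References

[1] Applegate, D., & Kannan, R. (1991). Sampling and integration of near log-concave functions. *Proceedings of STOC*, 156–163.

[2] Arora, S., Lund, C., Motwani, R., Sudan, M., & Szegedy, M. (1998). Proof verification and the hardness of approximation problems. *Journal of the ACM*, 45, 501–555.

[3] Chen, Y., Ge, D., Wang, M., Wang, Z., Ye, Y., & Yin, H. (2017). Strong NP-hardness for sparse optimization with concave penalty functions. *Proceedings of ICML*.

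[4] Cooper, G. F. (1990). The computational complexity of probabilistic inference using Bayesian belief networks. *Artificial Intelligence*, 42, 393–405.

[5] Dagum, P., & Luby, M. (1993). Approximating probabilistic inference in Bayesian belief networks is NP-hard. *Artificial Intelligence*, 60, 141–153.

[6] Dinur, I. (2007). The PCP theorem by gap amplification. *Journal of the ACM*, 54(3), article 12.

[7] Dubins, L. E., & Freedman, D. A. (1966). Invariant probabilities for certain Markov processes. *Annals of Mathematical Statistics*, 37, 837–848.

[8] Fan, X., & Joe, H. (2022). High-dimensional factor copula models with estimation of latent variables. arXiv:2205.14487.

[9] Ghanbari, B., Krupskiy, P., Tafakori, L., & Wang, Y. (2025). Non-parametric estimation techniques of factor copula model using proxies. arXiv:2510.18241.

[10] Impagliazzo, R., Paturi, R., & Zane, F. (2001). Which problems have strongly exponential complexity? *Journal of Computer and System Sciences*, 63, 512–530.

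[11] Kadhem, S. H., & Nikoloulopoulos, A. K. (2019). Factor copula models for mixed data. arXiv:1907.07395.

[12] Krupskii, P., Huser, R., & Genton, M. G. (2018). Factor copula models for replicated spatial data. *Journal of the American Statistical Association*, 113, 467–479.

[13] Krupskii, P., & Joe, H. (2013). Factor copula models for multivariate data. *Journal of Multivariate Analysis*, 120, 85–101.

[14] Krupskii, P., & Joe, H. (2015). Structured factor copula models: Theory, inference and computation. *Journal of Multivariate Analysis*, 138, 53–73.

[15] Krupskii, P., & Joe, H. (2022). Approximate likelihood with proxy variables for parameter estimation in high-dimensional factor copula models. *Statistical Papers*, 63, 543–569.

[16] Lovász, L., & Vempala, S. (2006). Fast algorithms for logconcave functions: Sampling, rounding, integration and optimization. *Proceedings of FOCS*, 57–68.

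[17] Milnor, J. (2006). *Dynamics in one complex variable* (3rd ed.). Princeton University Press.

[18] Miltzow, T., & Schmiermann, R. F. (2021). On classifying continuous constraint satisfaction problems. *Proceedings of FOCS*.

[19] Navas, A. (2011). *Groups of circle diffeomorphisms*. University of Chicago Press.

[20] Oh, D. H., & Patton, A. J. (2017). Modeling dependence in high dimensions with factor copulas. *Journal of Business and Economic Statistics*, 35, 139–154.

[21] Schaefer, T. J. (1978). The complexity of satisfiability problems. *Proceedings of STOC*, 216–226.

[22] Thapper, J., & Živný, S. (2016). The complexity of finite-valued CSPs. *Journal of the ACM*, 63(4), article 37.

[23] Verhoijsen, A., & Krupskiy, P. (2022). Fast inference methods for high-dimensional factor copulas. *Dependence Modeling*, 10. doi:10.1515/demo-2022-0117.
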